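# The Model Error as a Reward: A Short Proof of the Invariant-Measure Return-Gap Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *On-Policy Model Error Suffices*. That theorem bounds the discounted return gap between a contracting system and a learned model by three terms: the model error averaged under the true invariant measure, a mixing transient, and a model-drift transient. Our proof applies one scalar comparison inequality twice, first to the reward and then to the model error itself. It needs no matrix recursion, no double series, and no separate estimate of the drift between the two trajectories. The hypotheses and the trajectory-localized constants are unchanged. The resulting bound is slightly stronger than the original, and a one-dimensional system attains it exactly.

## 1 Introduction

A learned model makes its mistakes along its own rollout, but its accuracy is usually measured on states that the real system visits. A guarantee based on measured accuracy therefore involves two comparisons between the true and learned rollouts: how much reward they collect, and how much model error they meet. When reward and model error are both Lipschitz functions of the state, one inequality makes both comparisons.

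Theorem 1 of *On-Policy Model Error Suffices* (cited below as OPME) is a guarantee of this kind. Its proof writes the trajectory difference as a linear recursion with averaged Jacobian matrices, solves the recursion, and bounds the matrix products. The resulting convolution is used twice. It is summed against the discount with an exchange of summations, and it is bounded uniformly in time to control the drift.

**Main focus.** We prove that theorem at full strength without solving any recursion. Summing a one-step scalar inequality against the discount compares the two rollouts on every Lipschitz function at once (Lemma 1). The model-drift transient is what this lemma returns when the model error is used as the reward. Sections 4.2 and 4.3 contain the whole proof, and the only theorem they invoke is the mean value inequality.

**Extensions and an example.** Rearranging one line of the proof removes the drift term when the error varies slowly (Corollary 1). Section 5 gives a case of equality. Appendix B uses the same argument to recover the stochastic theorem of OPME.

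## 2 Related work

**Lipschitz simulation lemmas.** Bounding a value gap by a one-step error goes back to the simulation lemma of Kearns & Singh (2002). Asadi et al. (2018) treat Lipschitz dynamics with a uniform error bound. The scalar error recursion, the amplification factor $\gamma/(1-\gamma K)$ for $K$-Lipschitz dynamics, and linear examples of tightness all appear there. Timor et al. (2026) extend their bound to learned rewards. Metelli (2024, Section 4.1), building on Pirotta et al. (2015), bounds the Wasserstein distance between two discounted occupancy measures by an occupancy-averaged one-step error. Lemma 1 is a trajectory-localized form of that inequality. For related perturbation bounds without discounting, see Rudolf & Schweizer (2018).

**Model error as a reward.** This device is also known. Yu et al. (2020) subtract an error estimate from the reward. Analyses of exploration in low-rank MDPs use value functions whose reward is the total-variation model error (e.g., Cheng et al., 2023). Our contribution is to show that this device reduces the OPME theorem to one elementary lemma.

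**Distinctions from close relatives.** *Compare with OPME*, whose proof is the only earlier one we know of. We keep its two pointwise estimates of the model error (its Lemmas 2 and 3), since they supply the constants in the statement, and prove each in a line. Its variational recursion, Jacobian products, Tonelli step and uniform drift bound (its Lemma 1 and Equations 21, 22 and 24) are all replaced by our Lemma 1. Its appeal to Kantorovich–Rubinstein duality is not needed. Appendix D of OPME also solves an inequality for a discounted sum, but only after unrolling a recursion and exchanging sums, and under a smallness condition that the main theorem does not have.

*Compare with Metelli (2024).* That proof bounds the Lipschitz norm of a resolvent and so uses a global Lipschitz constant. The OPME theorem requires the possibly smaller rate measured between the two rollouts, which the direct argument below retains.

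## 3 Problem setup

Let $\Omega\subset\mathbb R^n$ be compact, and let $F$ and $\hat F$ be the true and learned closed-loop maps of a fixed policy. From a common state $x_0=\hat x_0\in\Omega$, set $x_{t+1}=F(x_t)$ and $\hat x_{t+1}=\hat F(\hat x_t)$. For a reward $r$ and a discount $\gamma\in(0,1)$, the returns are

$$
J(F)=\sum_{t\ge0}\gamma^t r(x_t),\qquad J(\hat F)=\sum_{t\ge0}\gamma^t r(\hat x_t).
$$

The one-step model error is $\psi(x):=\|F(x)-\hat F(x)\|$.

### 3.1 Assumptions

The assumptions are those of OPME, with the same numbering.

**Assumption 1** (Anchor). A point $x_\star\in\Omega$ is given, and $\Omega$ lies within a finite distance of it.

**Assumption 2** (Contraction). The map $F$ is $\rho$-Lipschitz on $\Omega$ for some $\rho\in[0,1)$.

**Assumption 3** (Reward). The reward $r$ is $L_r$-Lipschitz.

**Assumption 4** (Invariant convex region). The set $\Omega$ is convex, and both $F$ and $\hat F$ map it into itself.

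**Assumption 5** (Local smoothness). Both maps are $C^1$, with $\nabla F-\nabla\hat F$ bounded, on a connected subset of $\Omega$ that contains every segment $[x_\star,\hat x_t]$ and $[\hat x_t,x_t]$.

The localized constants are

$$
\bar\rho:=\sup_{t\ge0}\ \sup_{[\hat x_t,x_t]}\|\nabla F\|,\qquad
\tilde\epsilon_1:=\sup_{t\ge0}\ \sup_{[x_\star,\hat x_t]}\|\nabla F-\nabla\hat F\|,
$$

$$
\delta:=\psi(x_\star),\qquad \bar R:=\sup_{t\ge0}\|\hat x_t-x_\star\|.
$$

A Lipschitz constant bounds the derivative, so $\bar\rho\le\rho<1$ (Appendix A covers boundary points). We use smoothness only through the *mean value inequality*: a map $G$ that is $C^1$ on a segment $[a,b]$ satisfies $\|G(a)-G(b)\|\le\|a-b\|\sup_{[a,b]}\|\nabla G\|$.

### 3.2 The invariant measure

Write $\mu$ for the invariant probability measure of $F$, and set $\bar\epsilon_\mu:=\int\psi\,d\mu$. The Wasserstein distance $W_1$ is the infimum of the expected distance over couplings. A point mass $\delta_x$ has only one coupling with $\mu$, so

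$$
W_1(\delta_x,\mu)=\int\|x-z\|\,d\mu(z). \tag{1}
$$

## 4 Main results

### 4.1 The invariant-measure return-gap bound

**Theorem 1.** *Let Assumptions 1–5 hold, and suppose that*

*(a) $F$ has a unique invariant probability measure $\mu$, and $W_1(\delta_{F^t(x)},\mu)\le C_{\rm mix}\alpha^t$ for all $x\in\Omega$ and $t\ge0$, where $\alpha\in[0,1)$;*

*(b) $\psi$ is $L_\psi$-Lipschitz on $\Omega$.*

*Define*

$$
\kappa:=\frac{\gamma}{1-\gamma\bar\rho},\qquad
A:=\bar\epsilon_\mu+\frac{L_\psi C_{\rm mix}(1-\gamma)}{1-\gamma\alpha},\qquad
M:=\delta+\tilde\epsilon_1\bar R.
$$

*Then*

$$
|J(F)-J(\hat F)|\le\frac{\kappa L_r}{1-\gamma}\,\bigl(A+\kappa L_\psi M\bigr). \tag{2}
$$

*In particular,*

$$
|J(F)-J(\hat F)|\le\frac{\gamma L_r}{(1-\gamma)(1-\bar\rho)}
\left(\bar\epsilon_\mu+\frac{L_\psi C_{\rm mix}(1-\gamma)}{1-\gamma\alpha}+\frac{L_\psi(\delta+\tilde\epsilon_1\bar R)}{1-\bar\rho}\right). \tag{3}
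$$

Equation 3 is Theorem 1 of OPME. No smallness condition is placed on $L_\psi$, and the anchor need not be a fixed point of $F$.

### 4.2 The technical ingredient

For a bounded function $g:\Omega\to\mathbb R$, denote its discounted averages along the two rollouts by

$$
\nu(g):=(1-\gamma)\sum_{t\ge0}\gamma^t g(x_t),\qquad
\hat\nu(g):=(1-\gamma)\sum_{t\ge0}\gamma^t g(\hat x_t).
$$

**Lemma 1** (Rollout comparison). *Every $L$-Lipschitz function $g:\Omega\to\mathbb R$ satisfies*

$$
|\nu(g)-\hat\nu(g)|\le\kappa L\,\hat\nu(\psi).
$$

*Proof.* Let $d_t:=\|x_t-\hat x_t\|$ and $D:=(1-\gamma)\sum_{t\ge0}\gamma^t d_t$, which is finite because $\Omega$ is bounded. The triangle and mean value inequalities give

$$
d_{t+1}\le\|F(x_t)-F(\hat x_t)\|+\psi(\hat x_t)\le\bar\rho\,d_t+\psi(\hat x_t).
$$

Multiply by $(1-\gamma)\gamma^{t+1}$ and sum over $t\ge0$. Since $d_0=0$, this gives $D\le\gamma\bar\rho D+\gamma\hat\nu(\psi)$. Hence $|\nu(g)-\hat\nu(g)|\le LD\le\kappa L\,\hat\nu(\psi)$. $\square$

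### 4.3 Proof of Theorem 1

The mean value inequality for $F-\hat F$ on $[x_\star,\hat x_t]$ gives $\psi(\hat x_t)\le M$, so $\hat\nu(\psi)\le M$.

Integrate $\psi(x_t)\le\psi(z)+L_\psi\|x_t-z\|$ against $d\mu(z)$. By Equation 1 and (a), this gives $\psi(x_t)\le\bar\epsilon_\mu+L_\psi C_{\rm mix}\alpha^t$, so $\nu(\psi)\le A$.

Now apply Lemma 1, first with $g=r$ and then with $g=\psi$:

$$
(1-\gamma)\,|J(F)-J(\hat F)|
\;\le\;\kappa L_r\,\hat\nu(\psi)
\;\le\;\kappa L_r\bigl(\nu(\psi)+\kappa L_\psi\,\hat\nu(\psi)\bigr)
\;\le\;\kappa L_r\bigl(A+\kappa L_\psi M\bigr). \tag{4}
$$

This is Equation 2. Equation 3 follows because $\kappa\le\gamma/(1-\bar\rho)\le1/(1-\bar\rho)$. $\square$

### 4.4 Consequences

Put $q:=\kappa L_\psi$. The second use of Lemma 1 gives $\hat\nu(\psi)\le A+q\,\hat\nu(\psi)$. When $q<1$, this can be solved to give $\hat\nu(\psi)\le A/(1-q)$. Substituting into the first inequality of Equation 4 proves the following.

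**Corollary 1** (No drift term). *In the setting of Theorem 1, if $\gamma(\bar\rho+L_\psi)<1$, then*

$$
|J(F)-J(\hat F)|\le\frac{\gamma L_r\,A}{(1-\gamma)(1-\gamma\bar\rho-\gamma L_\psi)}.
$$

**How the bounds compare.** Each bound is $\kappa L_r/(1-\gamma)$ times an estimate of the single number $\hat\nu(\psi)$. The estimate $M$ gives the tube baseline of OPME (its Corollary 4), $A/(1-q)$ gives Corollary 1, and $A+qM$ gives Equation 2. If $q\ge1$, then $A+qM\ge M$. If $q<1$, then

$$
A+qM=(1-q)\cdot\frac{A}{1-q}+q\cdot M.
$$

In that range the three-term bound is a convex combination of the other two, so the smaller of those is always at least as good.

## 5 An example with equality

Fix $\gamma\in(0,1)$ and positive numbers $\rho,\ell,\epsilon$ with $\rho+\ell+\epsilon=1$. On $\Omega=[0,1]$, take

$$
F(x)=\rho x,\qquad \hat F(x)=(\rho+\ell)x+\epsilon,\qquad r(x)=x,\qquad x_\star=0,\qquad x_0=1.
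$$

Then $x_t=\rho^t$, $\hat x_t=1$, $\psi(x)=\epsilon+\ell x$, and $\mu$ is the point mass at $0$. The hypotheses of Theorem 1 hold with

$$
\bar\rho=\alpha=\rho,\qquad L_r=C_{\rm mix}=\bar R=1,\qquad \bar\epsilon_\mu=\delta=\epsilon,\qquad L_\psi=\tilde\epsilon_1=\ell.
$$

In particular $M=1-\rho$, and

$$
A+\kappa L_\psi M=\epsilon+\ell\,\frac{(1-\gamma)+\gamma(1-\rho)}{1-\gamma\rho}=1-\rho.
$$

The return gap is

$$
|J(F)-J(\hat F)|=\frac1{1-\gamma}-\frac1{1-\gamma\rho}=\frac{\kappa(1-\rho)}{1-\gamma}.
$$

Equation 2 therefore holds with equality. Its averaged-error, mixing and drift terms are all positive here, so multiplying any one of them by a constant less than one would make it false.

## 6 Limitations and extensions

The result has the scope of the original: it concerns a fixed policy. Under deterministic contraction $\mu$ is a point mass, as OPME notes, so nontrivial averaging calls for a setting such as that of Appendix B. The proof of Equation 2 uses Assumption 2 only to ensure $\gamma\bar\rho<1$. From hypothesis (a) it uses only the decay estimate starting at $x_0$, and neither invariance nor uniqueness of $\mu$. Equation 2 thus holds under these weaker conditions. We do not address the limit-cycle extension sketched in OPME.

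## 7 Conclusion

The invariant-measure return-gap bound follows from one comparison of the true and learned rollouts, applied to the reward and to the model error. The argument keeps every localized constant of the original theorem and gives a bound that is attained.

### Broader Impact Statement

This work simplifies the proof of an existing guarantee. Using that guarantee on a real system still requires checking its hypotheses for that system.

## References

K. Asadi, D. Misra, and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018. arXiv:1804.07193.

Y. Cheng, R. Huang, J. Yang, and Y. Liang. Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. *ICLR*, 2023.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

A. M. Metelli. Performance improvement bounds for Lipschitz configurable Markov decision processes. arXiv:2402.13821, 2024.

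OPME. *On-Policy Model Error Suffices: An Invariant-Measure Return-Gap Bound for Model-Based Reinforcement Learning.* Manuscript.

M. Pirotta, M. Restelli, and L. Bascetta. Policy gradient in Lipschitz Markov decision processes. *Machine Learning*, 100, 2015.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018. arXiv:1503.04123.

N. Timor, R. Shwartz-Ziv, M. Goldblum, Y. LeCun, and D. Harel. On training in imagination. arXiv:2605.06732, 2026.

T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

## A The inequality $\bar\rho\le\rho$

OPME uses this standard fact without proof. We check it here because the segments may touch the boundary of $\Omega$. Let $F$ be differentiable at $\xi\in\Omega$, and let $u,v\in\Omega$. For $0<s\le1$, convexity and Assumption 2 give

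$$
\|F(\xi+s(u-\xi))-F(\xi+s(v-\xi))\|\le\rho s\|u-v\|.
$$

Dividing by $s$ and letting $s\downarrow0$ yields $\|\nabla F(\xi)(u-v)\|\le\rho\|u-v\|$. If $\Omega$ has interior, the differences $u-v$ cover all directions, so $\|\nabla F(\xi)\|\le\rho$.

If $\Omega$ has no interior, the same holds with Jacobians restricted to the directions of its affine hull. Section 4 is also valid with ambient Jacobians whenever $\bar\rho<1$, which Equation 3 presupposes.

## B Stochastic extension of Theorem 1

Let $P$ and $\hat P$ be Borel transition kernels on $\Omega$. Let $p_t$ and $\hat p_t$ be the laws at time $t$ of the two chains started at $x_0$, and let $J(P)$ and $J(\hat P)$ be the expected discounted returns of an $L_r$-Lipschitz reward. Set $\psi(x):=W_1(P(\cdot\mid x),\hat P(\cdot\mid x))$.

**Theorem 2.** *Suppose that $W_1(P(\cdot\mid x),P(\cdot\mid y))\le\rho\|x-y\|$ on $\Omega$, that $\psi$ is $L_\psi$-Lipschitz, and that $W_1(p_t,\mu)\le C_{\rm mix}\alpha^t$ for a probability measure $\mu$ and some $\alpha\in[0,1)$. Let $\bar\epsilon_\mu:=\int\psi\,d\mu$. If $\gamma(\rho+L_\psi)<1$, then*

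$$
|J(P)-J(\hat P)|\le\frac{\gamma L_r}{1-\gamma\rho}\cdot\left(1-\frac{\gamma L_\psi}{1-\gamma\rho}\right)^{-1}\cdot\left[\frac{\bar\epsilon_\mu}{1-\gamma}+\frac{L_\psi C_{\rm mix}}{1-\gamma\alpha}\right].
$$

This implies Theorem 2 of OPME, which has the larger number $\max(\rho,\alpha)$ in place of $\rho$ and $\alpha$ in the smallness condition and in the last two factors.

*Proof.* Write $p(g):=\int g\,dp$. Integrating over couplings shows that every $L$-Lipschitz $g$ satisfies

$$
|p(g)-p'(g)|\le L\,W_1(p,p'). \tag{5}
$$

Let $d_t$ be the supremum of $|p_t(g)-\hat p_t(g)|$ over 1-Lipschitz $g$. Then $d_0=0$ and $d_t\le\operatorname{diam}\Omega$. For such $g$, Equation 5 shows that $Pg$ is $\rho$-Lipschitz and that $|Pg-\hat Pg|\le\psi$. The identity

$$
p_{t+1}(g)-\hat p_{t+1}(g)=(p_t-\hat p_t)(Pg)+\hat p_t(Pg-\hat Pg)
$$

therefore gives $d_{t+1}\le\rho\,d_t+\hat p_t(\psi)$.

Put $\nu:=(1-\gamma)\sum_t\gamma^tp_t$, $\hat\nu:=(1-\gamma)\sum_t\gamma^t\hat p_t$, and $\kappa:=\gamma/(1-\gamma\rho)$. Summing as in Lemma 1 gives $|\nu(g)-\hat\nu(g)|\le\kappa L\,\hat\nu(\psi)$ for every $L$-Lipschitz $g$. Equation 5 also gives $p_t(\psi)\le\bar\epsilon_\mu+L_\psi C_{\rm mix}\alpha^t$, so $\nu(\psi)\le A$, with $A$ as in Theorem 1.

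Taking $g=\psi$ yields $\hat\nu(\psi)\le A/(1-\kappa L_\psi)$. Taking $g=r$ and dividing by $1-\gamma$ completes the proof. $\square$
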